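\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tp}{Tp}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proofof}[1]{\par\textit{Proof of #1.}}{\hfill$\square$\par}
\allowdisplaybreaks

\title{\LARGE \bf Setpoint control with a prescribed basin from noisy data\\ is undecidable for continuous-time bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether noisy input-state data from a bilinear system allow some controller to regulate every consistent system to a setpoint from a prescribed ball of initial states. We prove that no algorithm answers this question, already in continuous time, with one unconstrained input and a fixed (large) state dimension. For an exactly specified noise bound, one cannot even tell data that allow a global basin of attraction from data that allow no basin containing the unit ball. This holds although the consistent systems form a ball of positive radius and a known local design is feasible. We also show that the signal-to-noise ratio needed for a global basin has no computable bound, and that local stabilizability is undecidable from noise-free data.
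\end{abstract}

\section{Introduction}

Noisy data and a bound on the noise determine a set of systems, and a data-driven controller has to work for all of them. The data are called informative for a control goal when such a controller exists \cite{informativity}. For quadratic stabilization of linear systems, informativity is equivalent to a linear matrix inequality \cite{slemma,petersen}. Bilinear systems are the natural first class for a nonlinear extension. For them, Bisoffi, Steeman and De Persis \cite{source} give matrix inequalities that yield an affine law, regulation to a setpoint or to a small neighborhood of it, and an ellipsoidal basin of attraction. Their conditions are only sufficient. When the ellipsoid is too small, one does not know whether to look for a better design or for better data.

We show that no algorithm can settle this in general. The main obstacle in the proof is the noise. Undecidability is usually obtained by encoding a computation in exact coefficients, whereas noisy data leave every coefficient uncertain, and perturbations can restore decidability in related verification problems \cite{franzle}. We therefore build a ball of systems in which each member either carries out the computation exactly or can be regulated without it.

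\emph{Related literature.} Sufficient conditions for stabilizing bilinear systems are obtained from Petersen's lemma in \cite{bilinear2020,source}, from gain scheduling in \cite{strasser} and from sums of squares in \cite{xie}; see \cite{survey} for a recent account. On the negative side, Sontag \cite{sontag} proved that controllability of bilinear subsystems is NP-hard. Reachability and stabilizability questions are undecidable for systems that switch among finitely many modes \cite{jungers,ouaknine,bondar} and for linear systems with nonconvex input sets \cite{fijalkow}. Those results use an exact model and discrete choices in the input, and neither is available here. Our reduction starts from Hilbert's tenth problem \cite{matiyasevich}. Forcing real quantities towards integers by a penalty is an idea of Richardson \cite{richardson}, also used for inequalities between integrals by Hatami and Norine \cite{hatami}. Realizing a polynomial cascade as a bilinear system is classical \cite{rugh}. As for the quality of data, learning to stabilize a linear system can need exponentially many samples \cite{tsiamis}, and exact noise limits are known for scalar linear systems \cite{peregudin}. We know of no published undecidability result for data informativity.

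\emph{Contribution.} All results concern continuous-time bilinear systems with one unconstrained input and a fixed state dimension. Theorem~\ref{thm:main} gives one plant, one set of samples and one positive definite noise bound for which, as the noise realization varies, it is undecidable whether the data allow a global basin or no basin containing the unit ball. The noise bound is taken exactly as given; see Remark~\ref{rem:scope}. Theorem~\ref{thm:snr} shows that, among plants that can be globally regulated from accurate enough data, the required accuracy has no computable bound. Theorem~\ref{thm:local} shows that local asymptotic stabilizability is undecidable when the data are free of noise.

\emph{Structure.} Section~\ref{sec:data} states the problem and encodes Diophantine equations in a bilinear system. Section~\ref{sec:noisy} proves the main result. Section~\ref{sec:small} treats small and zero noise.

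\emph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $(x,y)$ for stacked vectors and $\Tp A:=A+A^\top$. Inputs are locally integrable. A state is \emph{reachable} from another if a piecewise continuous input leads to it in finite time. An affine subspace is \emph{invariant} for a control system if the velocity is tangent to it at each of its points, for each input value.

\section{Data, problem statement, preliminary constructions}
\label{sec:data}

The plant has state $x\in\real^n$, input $u\in\real$ and dynamics
\begin{equation}
\label{sys}
\dot x=A_\star x+B_\star u+C_\star xu+d_\star=Z_\star\nu(x,u),
\end{equation}
where $\nu(x,u):=(x,u,ux,1)$. We identify any system of this form with its matrix $Z=[A~\,B~\,C~\,d]$. The matrix $Z_\star$ is unknown, and $T$ samples satisfy
\begin{equation}
\label{data}
X_1=Z_\star W_0+E_0,\qquad E_0E_0^\top\preceq\Xi\Xi^\top .
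\end{equation}
The columns of $X_1$ and $W_0$ are $\dot x(t_i)$ and $\nu(x(t_i),u(t_i))$, the noise $E_0$ is unknown, and its bound $\Xi\Xi^\top$ is known. As in \cite{source}, nothing is assumed about the noise between samples. The systems consistent with the data form the set
\begin{equation}
\label{setC}
\mathcal C:=\{Z\colon (X_1-ZW_0)(X_1-ZW_0)^\top\preceq\Xi\Xi^\top\}.
\end{equation}

\begin{assumption}
\label{ass:rank}
The rows of $W_0$ are linearly independent.
\end{assumption}

A controller is any causal rule that produces the input from the measured state. Fix an accuracy $\delta\in(0,1)$ and a radius $R\in[1,\infty]$.

\begin{problem}
\label{problem}
Given rational $W_0$, $X_1$, $\Xi\Xi^\top$ satisfying Assumption~\ref{ass:rank} and a rational setpoint $\bar x$, decide whether some controller achieves $\limsup_{t\to\infty}|x(t)-\bar x|\le\delta$ for all $Z\in\mathcal C$ and all $x(0)$ with $|x(0)-\bar x|\le R$.
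\end{problem}

This corresponds to the scenario of \cite{source} with unknown equilibrium input. In the variant with \emph{known} equilibrium input, a rational $\bar u$ is also given and we set $\bar\nu:=\nu(\bar x,\bar u)$. Only the $Z\in\mathcal C$ with $Z\bar\nu=0$ are then considered, and $\bar x$ itself must be asymptotically stable and attract the same initial states.

We treat both variants at once by producing data that fall into one of two extreme cases. A \emph{two-stage controller} applies a periodic piecewise continuous input $u^*(t)$ until the state first meets an ellipsoid
\begin{equation*}
\mathcal B:=\{x\colon(x-\bar x)^\top P^{-1}(x-\bar x)\le1\},\qquad P\succ0,
\end{equation*}
and from then on applies
\begin{equation}
\label{law}
u=K(x-\bar x)+\bar u.
\end{equation}
It \emph{globally regulates} $Z$ if the closed loop has a globally asymptotically stable equilibrium within distance $\delta$ of $\bar x$, and this equilibrium is $\bar x$ whenever $Z\bar\nu=0$. At the other extreme, $Z$ is \emph{blocked} if $Z\bar\nu=0$ and there is an $x(0)$ with $|x(0)-\bar x|=1$ from which every input gives $|x(t)-\bar x|\ge1$ for all $t\ge0$. Both variants have a positive answer if one two-stage controller globally regulates all of $\mathcal C$. Both have a negative answer if $\mathcal C$ contains a blocked system.

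We use the following form of the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{matiyasevich}. There is a polynomial $D(j,N_1,\dots,N_k)$ with integer coefficients such that, with $D_j:=D(j,\cdot)$, membership in
\begin{equation*}
\mathcal H:=\{j\in\mathbb N\colon D_j(N)=0\text{ for some }N\in\mathbb Z^k\}
\end{equation*}
is undecidable. The integers will be areas enclosed by paths that wind along the boundary of the unit square.

\begin{lemma}
\label{lem:integer}
Let $\alpha,\beta\colon[0,t]\to\real$ be continuously differentiable with $\alpha(0)=\beta(0)=0$, and let $N(t):=\int_0^t\alpha\dot\beta$. Then
\begin{multline*}
\dist(N(t),\mathbb Z)\le\tfrac12|\alpha(t)|\\
+\pi\int_0^t\big(|\beta(1-\beta)\dot\alpha|+|\alpha(1-\alpha)\dot\beta|\big).
\end{multline*}
\end{lemma}
\begin{proof}
The function $\Theta:=e^{2\pi\iu N}(1-\alpha+\alpha e^{-2\pi\iu\beta})$ satisfies $\Theta(0)=1$ and
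\begin{equation*}
\dot\Theta=e^{2\pi\iu N}(e^{-2\pi\iu\beta}-1)\big(\dot\alpha-2\pi\iu\,\alpha(1-\alpha)\dot\beta\big).
\end{equation*}
The number $|e^{-2\pi\iu\beta}-1|$ is at most $2$, and also at most $2\pi\min\{|\beta|,|1-\beta|\}\le4\pi|\beta(1-\beta)|$. Hence $|\Theta(t)-1|$ is at most $4\pi$ times the integral in the statement. The claim follows from $|\Theta-e^{2\pi\iu N}|\le2|\alpha|$ and $|e^{2\pi\iu N}-1|\ge4\dist(N,\mathbb Z)$.
\end{proof}

The next lemma turns membership in $\mathcal H$ into a sign property of a linear output of one fixed bilinear system.

\begin{lemma}
\label{lem:core}
There are positive integers $r$, $M$, rational $F,G\in\real^{r\times r}$, $g\in\real^r$, $h^\circ\in\real^{1\times r}$, and a computable sequence of rational rows $h_j\in\real^{1\times r}$ with the following properties, where $\xi_v$ is the solution of
\begin{equation}
\label{core}
\dot\xi=F\xi+v(G\xi+g),\qquad\xi(0)=0.
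\end{equation}

(a) $F+vG$ is Hurwitz for every $v\in\real$, $G$ is nilpotent, and no proper subspace containing $g$ is invariant under both $F$ and $G$.

(b) $h_jG=0$, $h_jg=0$, and $h_j\xi_{\theta v}=\theta^Mh_j\xi_v$ for all $\theta>0$.

(c) If $\gamma\ge0$ and $\gamma|N|^2\ge1$ for every integer root $N$ of $D_j$, then $(h_j+\gamma h^\circ)\xi_v(t)\ge0$ for all $v$ and $t\ge0$. In particular, $h_j\xi_v\ge0$ if $j\notin\mathcal H$.

(d) If $j\in\mathcal H$, there are piecewise continuous inputs $v_+$, $v_-$ with compact support such that $\pm\int_0^\infty h_j\xi_{v_\pm}>0$.
\end{lemma}
\begin{proof}
\emph{Step 1: a polynomial cascade.} For $l=1,\dots,k$, consider
\begin{equation}
\label{cascade}
\begin{aligned}
&\dot w=v,\quad\dot\rho=w,\quad\dot\sigma=w^3,\\
&\dot p_l=w^{4l+1},\quad\dot q_l=w^{4l+3},\\
&\dot\alpha_l=p_l^3,\quad\dot\beta_l=q_l^3,\quad\dot N_l=\alpha_lq_l^3.
\end{aligned}
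\end{equation}
Add one integrator for each of the monomials $p_l^2$, $q_l^2$, $\beta_l^ip_l^4$, $\alpha_l^iq_l^4$ with $i=2,3,4$. Let $z$ collect all states in this order, with $z_1=w$ and $z(0)=0$. Then
\begin{multline*}
\Pi:=\sum_{l=1}^k\Big[\alpha_l^2+20\int_0^t(p_l^2+q_l^2)\\
\times\int_0^t\big(\beta_l^2(1-\beta_l)^2p_l^4+\alpha_l^2(1-\alpha_l)^2q_l^4\big)\Big]
\end{multline*}
is a polynomial in $z(t)$. Let $[N]$ be an integer point nearest to $N$. Lemma~\ref{lem:integer}, the Cauchy--Schwarz inequality and $2\pi^2\le20$ give $|N-[N]|^2\le\Pi$ along every solution.

By the mean value theorem, we can compute from $j$ an integer $b_j\ge1$ such that $H_j(N):=b_j(1+|N|^2)^{\deg D}$ satisfies
\begin{equation*}
|D_j(N)-D_j([N])|^2\le H_j(N)\,|N-[N]|^2\quad\forall N\in\real^k.
\end{equation*}
Thus, along every solution,
\begin{equation}
\label{Jbound}
\begin{aligned}
J_j&:=2D_j(N)^2+2H_j(N)\Pi-1\ge D_j([N])^2-1,\\
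J^\circ&:=2|N|^2+2\Pi\ge|[N]|^2.
\end{aligned}
\end{equation}
Since $D_j([N])$ is an integer, the hypothesis of (c) implies $J_j+\gamma J^\circ\ge0$ along every solution.

\emph{Step 2: homogenization.} For $i>1$, $\dot z_i$ is a nonconstant monomial in $z_1,\dots,z_{i-1}$. Give $z_1$ the weight $\omega_1=1$, and give $z_i$ the weighted degree $\omega_i$ of this monomial. Then $\rho$ and $\sigma$ have weights $1$ and $3$. Multiplying $v$ by $\theta\ne0$ maps $z$ to $\Gamma_\theta z:=(\theta^{\omega_i}z_i)_i$. Choose an even $M$ such that $M-6$ exceeds the weighted degrees of $J^\circ$ and of all $J_j$, and set
\begin{equation*}
\psi_j(z):=\sigma^2\rho^{M-6}J_j(\Gamma_{1/\rho}z).
\end{equation*}
Define $\psi^\circ$ from $J^\circ$ in the same way. These are weighted homogeneous polynomials of degree $M$. They do not involve $w$ and they vanish for $\rho=0$. If $z$ lies on a solution and $\rho\ne0$, then $\Gamma_{1/\rho}z$ also lies on a solution. So the hypothesis of (c) implies $\psi_j+\gamma\psi^\circ\ge0$ along every solution.

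\emph{Step 3: damping and lifting.} Add $-\omega_iz_i$ to the equation of each $z_i$. If $\tilde z$ solves the undamped cascade with input $e^tv(t)$, then $z(t)=\Gamma_{e^{-t}}\tilde z(t)$ solves the damped one with input $v$, and
\begin{equation}
\label{discount}
\psi_j(z(t))=e^{-Mt}\psi_j(\tilde z(t)).
\end{equation}
The same holds for $\psi^\circ$.

Let $\xi$ list the monomials in $z$ of weighted degree between $1$ and $M$. The drift preserves weighted degrees and $\partial/\partial w$ lowers them by one, so $\xi$ satisfies an equation \eqref{core} with integer coefficients. Order the monomials lexicographically, starting from the exponent of the last variable. Replacing a factor $z_i$ by a monomial in earlier variables lowers a monomial in this order. Hence $G$ is strictly triangular and $F+vG$ is triangular with negative diagonal.

Define $h_j\xi:=\psi_j(z)$ and $h^\circ\xi:=\psi^\circ(z)$. Property (b) follows from $\partial\psi_j/\partial w=0$ and homogeneity. Property (c) follows from Step~2 and \eqref{discount}.

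\emph{Step 4: proof of (d).} Suppose first that, in the undamped cascade, $\rho,\sigma,p_l,q_l$ can be prescribed as continuous piecewise linear functions starting at zero. Triangular pulses of $p_l$ and $q_l$, one at a time, move $(\alpha_l,\beta_l)$ along the sides of the unit square. A full turn changes $N_l$ by $1$ or $-1$ according to its direction, and ends with $\Pi=0$. We can thus reach an integer root of $D_j$ with $J_j=-1$. Next raise $\rho$ to $1$, and then apply a triangular pulse of $\sigma$ ending at a time $\bar t$. Then $\psi_j=-\sigma^2$ on $[0,\bar t]$, so $\int_0^{\bar t}e^{-Mt}\psi_j<0$. If we replace the turns by moving $\alpha_1$ to $1$, then $J_j\ge1$ during the pulse and the integral is positive.

These profiles can be approximated by solutions. The convex hull of $\{(w,w^3,\dots,w^{4k+3})\colon w\in\real\}$ is $\real^{2k+2}$, because no nonzero odd polynomial is bounded above. Each slope of the prescribed profile is therefore a convex combination of finitely many points of this curve. Cycling rapidly through the corresponding values of $w$ approximates the profile uniformly on $[0,\bar t]$. Short ramps make $w$ continuous and piecewise linear with $w(0)=w(\bar t)=0$, at an arbitrarily small further error. The remaining states depend continuously on $p_l,q_l$ in the uniform norm.

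Set $v=0$ after $\bar t$. The rest of the integral is $-h_jF^{-1}\xi(\bar t)$, a continuous function of $z(\bar t)$. It vanishes when $w=\sigma=0$, since these two states then remain zero. A close enough approximation thus preserves the sign, which proves (d).

Finally, restrict \eqref{core} to the smallest subspace that contains $g$ and is invariant under $F$ and $G$, using a rational basis. This subspace does not depend on $j$ and contains every $\xi_v(t)$. The restriction keeps all properties proved so far and completes (a).
\end{proof}

\section{Data-driven setpoint control with a given noise bound}
\label{sec:noisy}

In the main result, the plant, the samples and the noise bound are fixed. Only the noise realization depends on $j$.

\begin{theorem}
\label{thm:main}
There is a dimension $n$ such that, for every $\delta\in(0,1)$, one can find a rational plant \eqref{sys} with a rational equilibrium $(\bar x,\bar u)$, a rational $W_0$ satisfying Assumption~\ref{ass:rank}, a rational bound $\Xi\Xi^\top\succ0$, and a computable sequence of rational noise matrices $E_0^j$ within this bound, for which the following holds. The set $\mathcal C_j$ given by \eqref{setC} with $X_1=Z_\star W_0+E_0^j$ is a ball of positive radius in the norm $\|\cdot\|$, and:

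(i) the matrix inequality of \cite[Thm.~1]{source} has a solution common to all $j$;

(ii) if $j\in\mathcal H$, one two-stage controller globally regulates every $Z\in\mathcal C_j$;

(iii) if $j\notin\mathcal H$, the set $\mathcal C_j$ contains a blocked system.
\end{theorem}

We first describe a family of reference systems and then study their perturbations.

\subsection{Reference systems}

Let $\ell:=r+2$ and $n:=r+1+2\ell$. The state is $x=(\xi,y,a)\in\real^r\times\real\times\real^{2\ell}$, and $\hat x:=(1,\xi,y)\in\real^\ell$. For a row $h$, let $Z(h)$ be the system
\begin{equation}
\label{plant}
\begin{aligned}
\dot\xi&=F\xi+(u-3)(G\xi+g),\\
\dot y&=(u-2)y+1+h\xi+c^\top a,\\
\dot a&=\mu(S-uI)a.
\end{aligned}
\end{equation}
Here $c$ consists of $\ell$ ones followed by $\ell$ zeros, and
\begin{equation*}
S:=\bmat{0&2I_\ell\\-\Omega&0},\qquad\Omega:=\diag(1,\dots,\ell).
\end{equation*}
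We take $\bar x:=(0,-1,0)$ and $\bar u:=3$, so that $Z(h)\bar\nu=0$ for all $h$. The state $\xi$ carries the computation, and $y$ must cross zero to reach the setpoint. The state $a$ will detect perturbations.

To choose $\mu$, we use the following fact about $L\in\real^{2\ell\times\ell}$:
\begin{equation}
\label{indefinite}
\Tp[L~\,SL]\preceq0\quad\Longrightarrow\quad L=0.
\end{equation}
Indeed, for $L=\smat{L_1\\L_2}$ we have $[L~\,SL]=\smat{L_1&2L_2\\L_2&-\Omega L_1}$. The diagonal entries of both $L_1$ and $-\Omega L_1$ must be nonpositive, so they vanish. A semidefinite matrix with zero diagonal is zero. Hence $L_1$ is skew-symmetric and commutes with $\Omega$, and $2L_2+L_2^\top=0$. This gives $L_1=L_2=0$.

By \eqref{indefinite} and compactness, there is $\vartheta>0$ such that the largest eigenvalue of $\Tp[L~\,SL]$ is at least $\vartheta\|L\|$ for all $L$. Let $Z'$ be the first $r+1$ rows of $Z(0)$, which do not depend on $\mu$. We fix an integer
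\begin{equation}
\label{mu}
\mu>2\kappa/\vartheta,\qquad\kappa:=2\|Z'\|+3.
\end{equation}

\begin{lemma}
\label{lem:nominal}
(i) If $h\xi_v(t)\ge0$ for all $v$ and $t\ge0$, then $Z(h)$ is blocked.

(ii) Let $j\in\mathcal H$ and let $h$ be a positive multiple of $h_j$. From any state with $a=0$, the system $Z(h)$ can reach a set of states on which $a=0$, $\xi$ is bounded, and $y$ is unbounded above and below.
\end{lemma}
\begin{proof}
(i) The state $x(0)=0$ is at distance $1$ from $\bar x$. For every input, $a$ remains zero and $\dot y\ge(u-2)y$. Thus $y\ge0$ and $|x-\bar x|\ge1$ at all times.

(ii) The state $a$ remains zero. Holding $u=3$ brings $\xi$ arbitrarily close to $0$, so we can reach $1+h\xi>0$. By Lemma~\ref{lem:core}(b),(d) and continuity in the initial state, we can then also reach $1+h\xi<0$. It suffices to show that, from $(\xi_0,y_0)$ with $1+h\xi_0\ne0$, we can make $y$ arbitrarily large with the sign of $1+h\xi_0$ and end with $\xi$ near $\xi_0$.

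Let $\Psi_s$ be the flow of the vector field $(G\xi+g,\,y)$. It is the limit, as $t\downarrow0$, of the map produced by the input $u=s/t$ on $[0,t]$. It multiplies $y$ by $e^s$ and preserves $h\xi$. Since $G$ is nilpotent, it acts on $\xi$ by an affine map whose coefficients are polynomials in $s$.

Apply $\Psi_{-s}$, then $u=3$ for a time $\tau=e^{-s/2}$, and then $\Psi_s$. In the middle phase, $\xi$ moves by at most $\tau$ times a polynomial in $s$, and $\dot y=y+1+h\xi$. As $s\to\infty$, the final state is therefore
\begin{equation*}
\xi=\xi_0+o(1),\qquad y=e^\tau y_0+e^{s/2}\big(1+h\xi_0+o(1)\big).
\end{equation*}
For each $s$, this state is a limit of reachable states.
\end{proof}

\subsection{Perturbed systems}

Three constant inputs are used below. The input $u=1$ erases the initial state, $u=3$ creates a saddle near the setpoint, and $u=-1$ amplifies $a$.

\begin{lemma}
\label{lem:open}
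There are $K$, $P\succ0$ and an open neighborhood $\mathcal U\subset\{Z\colon\|Z-Z(0)\|<1\}$ of $Z(0)$ such that $\mathcal B$ lies within distance $\delta$ of $\bar x$ and each $Z=[A~\,B~\,C~\,d]\in\mathcal U$ has the following properties. For $u\in\{-1,1,3\}$, the constant input $u$ has a unique equilibrium $x_Z^u$, which is continuous in $Z$, and:

(a) Under \eqref{law}, $\mathcal B$ is forward invariant and is attracted to an exponentially stable equilibrium in its interior. This equilibrium is $\bar x$ if $Z\bar\nu=0$.

(b) $A+C$ is Hurwitz.

(c) There is an affine function $\eta_Z$, with coefficient $1$ on $y$, such that $u=3$ drives every state with $\eta_Z=0$ asymptotically to $x_Z^3$. The point $x_Z^3$ is interior to $\mathcal B$.

(d) There is $L_Z$ with $\|L_Z\|\le1$ such that, under $u=-1$, every solution that starts outside $\mathcal S_Z:=\{x\colon a=L_Z\hat x\}$ meets $\{\eta_Z=0\}$.

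(e) Every invariant affine subspace containing $x_Z^1$ has dimension at least $r+1$.
\end{lemma}
\begin{proof}
For $Z(0)$, the matrix $A+uC$ is block triangular with diagonal blocks $F+(u-3)G$, $u-2$ and $\mu(S-uI)$. The eigenvalues of $S$ are the distinct numbers $\pm\iu\sqrt{2l}$, $l=1,\dots,\ell$. Thus $A+uC$ is hyperbolic for the three inputs and Hurwitz for $u=1$. This gives the claims on $x_Z^u$ and (b).

(a) Take $K(x-\bar x):=2(y+1)$. For $Z(0)$, the closed-loop Jacobian $A_K$ at $\bar x$ is block triangular with Hurwitz blocks $F$, $-1$, $\mu(S-3I)$. Choose $P_0\succ0$ with $\Tp(A_KP_0)\prec0$ and let $P$ be a small multiple of $P_0$. Then the closed-loop Jacobian $\mathcal J$ satisfies $\Tp(P^{-1}\mathcal J)\prec0$ on $\mathcal B$, and the vector field points strictly inward on the boundary. Both properties persist for $Z$ near $Z(0)$. The flow is then a contraction of $\mathcal B$ with a unique equilibrium, which is interior.

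(c) For $Z$ near $Z(0)$, the matrix $A+3C$ has one simple eigenvalue near $1$ and all others in the open left half-plane. The stable manifold of $x_Z^3$ is thus a hyperplane $\{\eta_Z=0\}$ that depends continuously on $Z$. For $Z(0)$ we have $x_Z^3=\bar x$ and
\begin{equation*}
\eta_Z=y+1+c^\top\big((1+3\mu)I-\mu S\big)^{-1}a,
\end{equation*}
since this function satisfies $\dot\eta_Z=\eta_Z$ under $u=3$.

(d) For $Z$ near $Z(0)$, the matrix $A-C$ has $r+1$ eigenvalues in the open left half-plane and $2\ell$ simple nonreal ones in the open right half-plane. The stable manifold of $x_Z^{-1}$ is $\{a=0\}$ for $Z(0)$. For nearby $Z$ it is therefore a graph $\mathcal S_Z$ with small $L_Z$.

Each eigenvector $a$ of $S$, with eigenvalue $\iu\omega$, can be scaled so that $c^\top a=1$. For $Z(0)$, the corresponding eigenvector of $A-C$ is $(0,(3+\mu+\iu\mu\omega)^{-1},a)$. On it, the linear part of $\eta_Z$ equals
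\begin{equation*}
(3+\mu+\iu\mu\omega)^{-1}+(1+3\mu-\iu\mu\omega)^{-1},
\end{equation*}
which has positive real part. So, for nearby $Z$, the linear part of $\eta_Z$ annihilates no unstable eigenvector of $A-C$.

Along a solution with $u=-1$ that starts outside $\mathcal S_Z$, the function $\eta_Z$ is thus a bounded term plus a nonzero combination of growing oscillations. Divide it by the fastest exponential growth present. What remains is a vanishing term plus a nonzero trigonometric sum with zero mean. This sum is almost periodic, so its upper limit is positive and its lower limit is negative. Hence $\eta_Z$ changes sign.

(e) We have
\begin{equation*}
Z\nu(x,u)=(A+uC)(x-x_Z^1)+(u-1)(B+Cx_Z^1).
\end{equation*}
The smallest invariant affine subspace through $x_Z^1$ is therefore directed by the span of $B+Cx_Z^1$ and its images under all products of $A$ and $C$. Its dimension is lower semicontinuous in $Z$, so it suffices to treat $Z(0)$.

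For $Z(0)$, this subspace lies in $\{a=0\}$. Its projection on $\xi$ is invariant, and contains $0$ because $F$ is Hurwitz. By Lemma~\ref{lem:core}(a), the projection is $\real^r$. If the subspace had dimension $r$, it would be a graph $y=f\xi+y_0$ with
\begin{equation*}
(u-2)(f\xi+y_0)+1=fF\xi+(u-3)f(G\xi+g)
\end{equation*}
for all $\xi$ and $u$. The coefficients of $u$ give $f=fG$ and $y_0=fg$. Since $G$ is nilpotent, $f=0$ and $y_0=0$, and the identity reads $1=0$.
\end{proof}

By (c) and (d), a system that can leave $\mathcal S_Z$ can reach $\mathcal B$. We now place a ball of systems so that those which cannot leave $\mathcal S_Z$ reproduce \eqref{plant} on it exactly. Up to order and signs, the entries of $\nu(x,u)$ are those of
\begin{equation*}
\nu_1:=(-u\hat x,\hat x)\in\real^{2\ell},\qquad\nu_2:=(a,ua).
\end{equation*}
Define the matrix $V$ by $V\nu(x,u):=(0,0,\nu_1)$. It acts only on the equation for $a$, and $\|V\|=1$.

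\begin{lemma}
\label{lem:rigid}
Let $0<\epsilon\le1/2$, let $h$ be a row, and let $Z\in\mathcal U$ satisfy $\|Z-Z(h)-\epsilon V\|\le\epsilon$. If $\mathcal S_Z$ is invariant for $Z$, then $\mathcal S_Z=\{a=0\}$ and $Z\nu(x,u)=Z(h)\nu(x,u)$ whenever $a=0$.
\end{lemma}
\begin{proof}
Write $(Z-Z(h))\nu=\Delta_1\nu_1+\Delta_2\nu_2$, and let $\Delta_1^a$, $\Delta_2^a$ be the last $2\ell$ rows of $\Delta_1$, $\Delta_2$. The hypothesis gives $\|\Delta_2\|\le1$ and $\|\Delta_1-\epsilon\smat{0\\I}\|\le\epsilon$. The latter inequality is
\begin{equation}
\label{tangent}
\Delta_1^\top\Delta_1\preceq\epsilon\Tp\Delta_1^a.
\end{equation}

Let $L:=L_Z$. On $\mathcal S_Z$ we have $\nu_2=\tilde L\nu_1$ with $\tilde L:=\smat{0&L\\-L&0}$ and $\|\tilde L\|=\|L\|\le1$. The first $r+1$ rows of $Z$ have norm at most $\|Z'\|+1$. Hence, on $\mathcal S_Z$, $\dot{\hat x}=\tilde Z\nu_1$ for a matrix with $\|\tilde Z\|\le\sqrt2(\|Z'\|+1)\le\kappa-1$. Also, $(S-uI)a=[L~\,SL]\nu_1$ there.

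Invariance means that $\dot a=L\dot{\hat x}$ on $\mathcal S_Z$ for all $u$. The vectors $\nu_1$ span $\real^{2\ell}$, so
\begin{equation}
\label{graph}
\mu[L~\,SL]+\Delta_1^a=L\tilde Z-\Delta_2^a\tilde L.
\end{equation}
The right-hand side has norm at most $\kappa\|L\|$, and $\Tp\Delta_1^a\succeq0$ by \eqref{tangent}. Therefore $\mu\Tp[L~\,SL]\preceq2\kappa\|L\|I$, which gives $\mu\vartheta\|L\|\le2\kappa\|L\|$. By \eqref{mu}, $L=0$. Then \eqref{graph} gives $\Delta_1^a=0$, and \eqref{tangent} gives $\Delta_1=0$. Since $\nu_2=0$ when $a=0$, the claim follows.
\end{proof}

The last lemma merges inputs designed for different systems into one controller.

\begin{lemma}
\label{lem:merge}
Let $\mathcal Z\subset\mathcal U$ be compact. If, for each $Z\in\mathcal Z$, the interior of $\mathcal B$ is reachable from $x_Z^1$, then one two-stage controller globally regulates every $Z\in\mathcal Z$.
\end{lemma}
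\begin{proof}
By continuity and compactness, there are $\varrho>0$ and finitely many inputs $u_1,\dots,u_m$ of finite duration with this property: for each $Z\in\mathcal Z$, one of them takes every $x$ with $|x-x_Z^1|\le\varrho$ into $\mathcal B$. Each $u_i$ induces an affine map of the state. So there is $b>0$, independent of $i$ and $Z\in\mathcal Z$, such that $u_i$ changes the distance $s=|x-x_Z^1|$ to at most $b(1+s)$.

By Lemma~\ref{lem:open}(b) and compactness, we can choose $\tau$ with $b\|e^{(A+C)\tau}\|\le\min\{1/2,\varrho/4\}$ on $\mathcal Z$. Let block $i$ consist of $u_i$ followed by $u=1$ for a time $\tau$, and let $u^*$ repeat blocks $1,\dots,m$ periodically. Each block changes $s$ to at most $s/2+\varrho/4$. From any initial time and state, all sufficiently late blocks thus start with $s\le\varrho$, and one of them leads into $\mathcal B$. Lemma~\ref{lem:open}(a) gives convergence after the switch, as well as stability.
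\end{proof}

\subsection{Construction of the data}

\begin{proofof}{Theorem~\ref{thm:main}}
Take a rational $\epsilon\in(0,1/2]$ so small that the closed ball of radius $3\epsilon$ about $Z(0)$ lies in $\mathcal U$. A second smallness condition, independent of $j$, is added in the proof of (i). Compute rationals $\theta_j>0$ such that $\bar h_j:=\theta_jh_j$ has norm at most $\epsilon$, and set
\begin{align*}
Z_j&:=Z(\bar h_j)+\epsilon V,\\
Z_\star&:=Z(0)+\epsilon V\big(I-\bar\nu\bar\nu^\top/|\bar\nu|^2\big).
\end{align*}
Then $Z_\star\bar\nu=0$. Let the samples $(x(t_i),u(t_i))$ be the $T=2^{n+1}$ points of $\{-1,1\}^{n+1}$, so that $W_0W_0^\top=TI$. Set
\begin{equation*}
\Xi\Xi^\top:=T\epsilon^2I,\qquad E_0^j:=(Z_j-Z_\star)W_0.
\end{equation*}
Then $X_1=Z_jW_0$ and
\begin{equation*}
\mathcal C_j=\{Z\colon\|Z-Z_j\|\le\epsilon\}\subset\mathcal U.
\end{equation*}

To check the noise bound, write $Z_j-Z_\star$ as the sum of $Z(\bar h_j)-Z(0)$ and $\epsilon V\bar\nu\bar\nu^\top/|\bar\nu|^2$. Each term has norm at most $\epsilon$. The first acts on the equation for $y$ and annihilates $\bar\nu$. The second acts on the equation for $a$ and annihilates the orthogonal complement of $\bar\nu$. Hence $\|Z_j-Z_\star\|\le\epsilon$, and $E_0^j$ satisfies \eqref{data}.

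(i) The condition in \cite[Thm.~1]{source} is a strict matrix inequality in variables $P,Y,\lambda,\Lambda$. The data enter it through $W_0W_0^\top$, the center of $\mathcal C$ and a matrix $\mathbf Q^{1/2}$. Here these are $TI$, $Z_j$ and $\sqrt T\epsilon I$. For center $Z(0)$, $\mathbf Q=0$, $Y=KP$ and large $\Lambda$, Schur complements reduce the condition to
\begin{equation*}
\Tp(A_KP)+\lambda PK^\top KP+\lambda^{-1}CPC^\top\prec0.
\end{equation*}
With $A_K$, $K$, $P_0$ from the proof of Lemma~\ref{lem:open}, this holds for $P=\lambda^{-2}P_0$ and large $\lambda$. Since $\|Z_j-Z(0)\|\le2\epsilon$, the same variables solve the inequality for all $j$ if $\epsilon$ is small enough.

(ii) Let $j\in\mathcal H$ and $Z\in\mathcal C_j$, and let $\mathcal R$ be the set reachable from $x_Z^1$. By Lemma~\ref{lem:open}(c) and Lemma~\ref{lem:merge}, it suffices to show that $\eta_Z$ vanishes somewhere on $\mathcal R$. If $\mathcal R\not\subset\mathcal S_Z$, this follows from Lemma~\ref{lem:open}(d).

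Suppose that $\mathcal R\subset\mathcal S_Z$. The flows of constant inputs are affine maps that send $\mathcal R$ into itself, so the affine hull of $\mathcal R$ is invariant. By Lemma~\ref{lem:open}(e), its dimension is at least $r+1=\dim\mathcal S_Z$. It therefore equals $\mathcal S_Z$. By Lemma~\ref{lem:rigid}, $x_Z^1$ lies in $\{a=0\}$ and $Z$ agrees with $Z(\bar h_j)$ on this set. By Lemma~\ref{lem:nominal}(ii), $\eta_Z$ takes both signs on $\mathcal R$. As $\mathcal R$ is path connected, $\eta_Z$ has a zero on it.

(iii) The system $Z(\bar h_j)$ belongs to $\mathcal C_j$. If $j\notin\mathcal H$, it is blocked by Lemmas~\ref{lem:core}(c) and \ref{lem:nominal}(i).
\end{proofof}

\begin{corollary}
\label{cor:main}
For the dimension $n$ of Theorem~\ref{thm:main}, every $\delta\in(0,1)$ and every $R\in[1,\infty]$, both variants of Problem~\ref{problem} are undecidable. Moreover, consider any design algorithm that always terminates and certifies only valid basins of attraction. For infinitely many $j$, it fails to certify the closed unit ball about $\bar x$ although one two-stage controller globally regulates all of $\mathcal C_j$.
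\end{corollary}
\begin{proof}
On the data of Theorem~\ref{thm:main}, both variants have a positive answer exactly when $j\in\mathcal H$. A design algorithm as in the statement never certifies the unit ball for $j\notin\mathcal H$. If it did so for all but finitely many $j\in\mathcal H$, then $\mathcal H$ would be decidable.
\end{proof}

In particular, Problem~\ref{problem} is not equivalent to the feasibility of any finite semidefinite or sum-of-squares program with rational coefficients computed from the data. This remains true if scalar multipliers are searched over all real values, since such feasibility questions are decidable \cite{tarski}. A hierarchy of sufficient conditions may still capture all positive instances, but no algorithm can bound the level that it needs.

\begin{remark}[Comparison with \cite{source}]
\label{rem:scope}
The data model and the rank assumption are those of \cite{source}, and by Theorem~\ref{thm:main}(i) its design for known equilibrium input is feasible on all our instances. Two points delimit the result. (i) Problem~\ref{problem} allows general controllers. The existence of an affine law with a common quadratic Lyapunov function on an ellipsoid is decidable by \cite{tarski}, and we do not settle the case of affine laws with their true basin. (ii) The blocked system in the proof lies on the boundary of $\mathcal C_j$. The theorem does not exclude an algorithm that is allowed to answer for a slightly different noise bound.
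\end{remark}

\section{Data-driven setpoint control with vanishing noise}
\label{sec:small}

One may try to avoid Problem~\ref{problem} by collecting very accurate data. The next result shows that the accuracy needed for a global basin cannot be bounded by an algorithm, even one that is given the plant.

\begin{theorem}
\label{thm:snr}
Let $n$, $\delta$, $\bar x$, $\bar u$ be as in Theorem~\ref{thm:main}. Let $\varphi$ be any computable function from rational systems of dimension $n$ to positive rationals. There is a rational plant $Z_\star$ with $Z_\star\bar\nu=0$ such that:

(i) one two-stage controller globally regulates all systems in a neighborhood of $Z_\star$;

(ii) for every $W_0$, if $E_0=0$ and $\Xi\Xi^\top\succeq\varphi(Z_\star)^2\|W_0\|^2I$, then $\mathcal C$ contains a blocked system.
\end{theorem}
\begin{proof}
Compute rationals $\gamma_j>0$ with $\gamma_j\theta_j\|h^\circ\|\le\varphi(Z(\bar h_j))$. If $D_j$ had an integer root with $\gamma_j|N|^2<1$ for every $j\in\mathcal H$, a finite search would decide $\mathcal H$. So there is $j\in\mathcal H$ for which all integer roots satisfy $\gamma_j|N|^2\ge1$. Take $Z_\star:=Z(\bar h_j)$.

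Since $Z_\star\in\mathcal C_j$, the proof of Theorem~\ref{thm:main}(ii) shows that the interior of $\mathcal B$ is reachable from $x_Z^1$ for $Z=Z_\star$. This property is open in $Z$. Lemma~\ref{lem:merge}, applied to a small closed ball about $Z_\star$, gives (i).

The system $Z:=Z(\theta_j(h_j+\gamma_jh^\circ))$ is blocked by Lemmas~\ref{lem:core}(c) and \ref{lem:nominal}(i). It satisfies $\|X_1-ZW_0\|\le\varphi(Z_\star)\|W_0\|$, so it belongs to $\mathcal C$. This gives (ii).
\end{proof}

By (i), any samples that satisfy Assumption~\ref{ass:rank} allow a global basin for this plant once the noise bound is small enough. By (ii), the signal-to-noise ratio $1/\varphi(Z_\star)$ does not suffice, whatever the samples.

We finally consider $\Xi=0$, for which Assumption~\ref{ass:rank} gives $\mathcal C=\{Z_\star\}$. Here even the local problem is undecidable. We call the origin \emph{globally asymptotically controllable} if every state can be driven to it asymptotically by a bounded input, with state and input uniformly small when the initial state is small. By \cite{clarke}, this implies global asymptotic stabilization by a possibly discontinuous state feedback, with solutions defined by sampling.

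\begin{theorem}
\label{thm:local}
Consider the single-input bilinear systems
\begin{equation}
\label{local}
\dot\xi=F\xi+u(G\xi+g),\qquad\dot y=h_j\xi.
\end{equation}
If $j\in\mathcal H$, the origin is globally asymptotically controllable. If $j\notin\mathcal H$, there are states arbitrarily close to the origin from which no solution converges to it. Hence local asymptotic stabilizability by general feedback is undecidable from noise-free data in dimension $r+1$.
\end{theorem}
\begin{proof}
Let $j\notin\mathcal H$. By Lemma~\ref{lem:core}(c), every solution from $(0,y_0)$ with $y_0>0$ satisfies $y\ge y_0$.

Let $j\in\mathcal H$ and set $\eta:=y-h_jF^{-1}\xi$. Under $u=0$, the function $\eta$ is constant and $\xi$ decays exponentially. The state then stays within a fixed multiple of its initial norm, and it converges to the origin if $\eta=0$. From $\xi=0$, the input $\theta v_\pm$ changes $\eta$ by $\theta^M\int_0^\infty h_j\xi_{v_\pm}$.

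Given an initial value $\eta_0\ne0$, use Lemma~\ref{lem:core}(d) to choose the sign and $\theta>0$ so that this change is $-2\eta_0$. Apply $u=0$ until $\xi$ is so small that $\theta v_\pm$ would still reverse the sign of $\eta$. Apply $\theta v_\pm$ until $\eta=0$, and apply $u=0$ afterwards. The state converges to the origin. As the initial state tends to zero, so does $\theta$, while the support of $v_\pm$ is fixed. State and input are thus uniformly small.

The samples in $\{-1,1\}^{r+2}$, with $\Xi=0$, give rational data whose only consistent system is \eqref{local}.
\end{proof}

\section{Conclusion}

For continuous-time bilinear systems with one unconstrained input and a fixed large dimension, no algorithm decides whether noisy data allow setpoint regulation from a prescribed ball. Every terminating design with valid guarantees is therefore conservative on some data, where it misses the unit ball although a global basin is attainable. The signal-to-noise ratio needed for a global basin has no computable bound, and local stabilizability is undecidable from exact data. We leave open the corresponding questions for small dimensions, for discrete time, and for tests that are given slack in the noise bound.

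\end{document}
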